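# A Finite-Length Proof of Convergence for Differentially Private Dual Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits DP-DGT, the algorithm of Huo, Chen, Huang, Johansson and Shi for private resource allocation over directed networks. Their main convergence theorem states that, for smooth and possibly non-convex objectives, the dual variables reach consensus and the expected objective value converges. We prove it by applying one inequality for the length of a trajectory twice, followed by Gronwall's inequality. The proof uses no descent estimate, system of moment inequalities, or martingale theorem. It needs fewer hypotheses, and it shows that the dual and primal iterates themselves converge, almost surely and in mean square. We also examine the accompanying privacy theorem. A three-agent example shows that it is false as stated, and we prove a corrected version under an additional condition on the decay of the noise.

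## 1 Introduction

In distributed resource allocation (DRA), agents minimize a sum of private costs while jointly meeting a demand. Dualizing the demand constraint gives a distributed optimization problem, which can be solved over a directed network by push-pull gradient tracking (Zhang et al., 2020). The messages, however, reveal information about the costs. Huo et al. (2025) therefore combined Laplace noise with the robust push-pull scheme of Pu (2020), obtaining differentially private dual gradient tracking (DP-DGT).

Their Theorem 1 establishes convergence of the dual recursion without convexity, and their Theorem 2 transfers it to the allocations. The proof first bounds the consensus and tracking errors by a $2\times2$ system of second-moment inequalities in two specially constructed norms. It then couples this system to a descent inequality, proves three bounds by simultaneous induction, and invokes the theorem of Robbins and Siegmund (1971). We know of no other proof of this result. Later analyses of related private algorithms also use coupled error recursions (Chen et al., 2025; Maithripala et al., 2026), although they pursue different accuracy guarantees. Table 1 compares the methods.

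Our starting point is that the hypotheses of Huo et al. make both the step sizes and the noise absolutely summable. One can then bound the total distance travelled by the iterates without asking whether any step decreases the objective.

The ingredients are classical. Variation of constants followed by Gronwall's inequality is the standard treatment of summably perturbed difference equations (Elaydi, 2005); see also Medina and Pinto (1996) on convergent solutions. Nedić et al. (2017) analyzed gradient tracking by chaining bounds between sequence norms. Popescu and Vaidya (2026) obtain almost sure and $L^p$ consensus for averaging dynamics with summable additive perturbations, and Maithripala et al. (2026) use absolute summability of Laplace noise to define their limit point. What we add is the choice of trajectory length as the quantity to estimate. It suits DP-DGT because the *increments* of the tracking variable drive the dual variable.

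**Table 1.** Convergence arguments for private gradient tracking.

| Work | Objective | Step sizes | Main device |
|---|---|---|---|
| Huo et al. (2025) | Smooth, non-convex | Summable | $2\times2$ moment system, descent, Robbins–Siegmund |
| Chen et al. (2025) | Smooth, non-convex | Horizon-dependent | $3\times3$ error system |
| Maithripala et al. (2026) | Smooth, strongly convex | Constant | $3\times3$ error system |
| This paper | Smooth, non-convex | Summable | One scalar pathwise inequality |

The contributions are as follows.

1. We give a short proof of Theorems 1 and 2 of Huo et al., with weaker hypotheses and stronger conclusions (**Theorems 1 and 2**).
2. We show that their privacy result, Theorem 3, is false as stated (**Proposition 1**). We prove a corrected bound that covers the parameters of their convergence experiment (**Theorem 3** and **Corollary 1**).

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the convergence proof. Section 5 treats privacy, Section 6 gives the counterexample, and Section 7 concludes.

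*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of an $N\times m$ array, and $\|P\|_2$ is the spectral norm of a square matrix. Bold symbols such as $\mathbf x_k$ stack the agents' vectors $x_{i,k}\in\mathbb R^m$ as rows. The all-ones vector is $\mathbf 1$. The law $\mathrm{Lap}(\theta)$ has density $e^{-|t|/\theta}/(2\theta)$, mean absolute value $\theta$, and second moment $2\theta^2$.

*Graph Theory:* The graph $\mathcal G_P$ of a nonnegative matrix $P$ has an edge from $j$ to $i$ when $P_{ij}>0$. It contains a spanning tree if some node, called a root, has a directed path to every other node.

## 2 Preliminaries and Problem Statement

### 2.1 Resource Allocations over Networks

Agent $i\in\{1,\dots,N\}$ has a cost $F_i$, a closed convex set $\mathcal W_i\subseteq\mathbb R^m$, and a demand $d_i$. The agents seek to solve

$$
\min_{w_i\in\mathcal W_i}\ F(\mathbf w)=\sum_{i=1}^N F_i(w_i)\quad\text{subject to}\quad\sum_{i=1}^N w_i=\sum_{i=1}^N d_i. \tag{1}
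$$

**Assumption 1.** Each $F_i$ is differentiable and $\mu$-strongly convex. Problem (1) has a feasible point in the relative interior of $\mathcal W=\prod_i\mathcal W_i$.

Problem (1) then has a unique solution $\mathbf w^*$.

### 2.2 Dual Problem

The Lagrangian is $\mathcal L(\mathbf w,x)=F(\mathbf w)+x^T\sum_i(w_i-d_i)$. Put

$$
\omega_i(x)=\arg\min_{w\in\mathcal W_i}\{F_i(w)+x^Tw\},\qquad f_i(x)=\max_{w\in\mathcal W_i}\{x^T(d_i-w)-F_i(w)\}.
$$

The dual problem is to minimize $f=\sum_if_i=-\min_{\mathbf w\in\mathcal W}\mathcal L(\mathbf w,\cdot)$. A convex program with finite value, affine constraints, and a feasible point in the relative interior of its domain has no duality gap (Rockafellar, 1970, Theorem 28.2). Thus $f^*:=\inf f=-F(\mathbf w^*)$.

The following standard facts are proved in Appendix A.2.

**Lemma 1.** *Let $F_i$ and $F_i'$ be differentiable and $\mu$-strongly convex, with $\|\nabla F_i-\nabla F_i'\|\le\delta$ on $\mathcal W_i$. Their minimizers satisfy*

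$$
\mu\|\omega_i(x)-\omega_i'(x')\|\le\|x-x'\|+\delta .
$$

*Moreover, $\nabla f_i=d_i-\omega_i$, and this gradient is $1/\mu$-Lipschitz.*

### 2.3 Communication Networks

The agents use nonnegative weight matrices $\mathbf R,\mathbf C$ and parameters $\phi,\gamma>0$. Write

$$
\mathbf R_\phi=(1-\phi)I+\phi\mathbf R,\qquad \mathbf C_\gamma=(1-\gamma)I+\gamma\mathbf C .
$$

**Assumption 2.** $\mathbf R$ is row-stochastic, $\mathbf C$ is column-stochastic, and $\mathcal G_{\mathbf R}$ contains a spanning tree.

**Assumption 3.** The powers $\mathbf R_\phi^k$ and $\mathbf C_\gamma^k$ converge as $k\to\infty$.

Assumption 3 is automatic when $\mathbf R_\phi$ and $\mathbf C_\gamma$ have positive diagonals, in particular when $\phi,\gamma<1$. Indeed, the Gershgorin discs of a stochastic matrix with positive diagonal lie in the closed unit disc and meet its boundary only at $1$. The Jordan blocks at $1$ are trivial because the powers are bounded. Section 4 shows that the hypotheses of Huo et al. always imply Assumption 3.

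### 2.4 Differential Privacy

An eavesdropper knows the initial state and sees the sequence $\mathcal O$ of all transmitted messages.

**Definition 1.** Two problems satisfying Assumption 1 are *$\delta$-adjacent* if they differ only in the cost of one agent $i_0$, and $\|\nabla F_{i_0}-\nabla F'_{i_0}\|\le\delta$ on $\mathcal W_{i_0}$.

**Definition 2.** An algorithm is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\mathbb P(\mathcal O\in E)\le e^\epsilon\,\mathbb P'(\mathcal O\in E)$ for every measurable $E$, whenever $\mathbb P$ and $\mathbb P'$ describe runs on $\delta$-adjacent problems from the same initial state.

### 2.5 Problem Formulation

Our main task is to derive the convergence guarantees of DP-DGT directly from its update equations. The second is to give conditions under which it is $\epsilon$-DP over infinitely many iterations.

## 3 The Algorithm

**Algorithm 1** (DP-DGT; Huo et al., 2025). Choose step sizes $\alpha_k>0$ and arbitrary $\mathbf s_0,\tilde{\mathbf w}_0,\mathbf w_0$. At time $k\ge0$, the agents release $\mathcal O_k=(\mathbf s_k+\boldsymbol\xi_k,\ \tilde{\mathbf w}_k+\boldsymbol\zeta_k)$ and compute

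$$
\begin{aligned}
\mathbf s_{k+1}&=(1-\gamma)\mathbf s_k+\gamma\mathbf C(\mathbf s_k+\boldsymbol\xi_k)-\alpha_k(\mathbf w_k-\mathbf d),\\
\tilde{\mathbf w}_{k+1}&=(1-\phi)\tilde{\mathbf w}_k+\phi\mathbf R(\tilde{\mathbf w}_k+\boldsymbol\zeta_k)+\mathbf s_{k+1}-\mathbf s_k,\\
w_{i,k+1}&=\omega_i(-\tilde w_{i,k+1}).
\end{aligned}\tag{2}
$$

**Assumption 4.** The entries of $\boldsymbol\xi_k$ and $\boldsymbol\zeta_k$, $k\ge0$, are independent, with laws $\mathrm{Lap}(\theta_{\xi,k})$ and $\mathrm{Lap}(\theta_{\zeta,k})$, respectively.

Set $\mathbf x_k=-\tilde{\mathbf w}_k$ and $\mathbf y_k=\mathbf s_k$, and let $G(\mathbf x)$ have rows $\nabla f_i(x_i)^T$. By Lemma 1, for $k\ge1$ the updates become

$$
\begin{aligned}
\mathbf y_{k+1}&=\mathbf C_\gamma\mathbf y_k+\alpha_kG(\mathbf x_k)+\gamma\mathbf C\boldsymbol\xi_k,\\
\mathbf x_{k+1}&=\mathbf R_\phi\mathbf x_k-(\mathbf y_{k+1}-\mathbf y_k)-\phi\mathbf R\boldsymbol\zeta_k .
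\end{aligned}\tag{3}
$$

## 4 Convergence Analysis

We first recall the result to be proved. Theorem 1 of Huo et al. concerns (3) for arbitrary functions $f_i$ with $L$-Lipschitz gradients, where $f=\sum_if_i$ has finite optimal value $f^*$. Let $\pi_{\mathbf R}$ and $\pi_{\mathbf C}$ be the stationary probability vectors of $\mathbf R$ and $\mathbf C^T$. Let $\sigma_R$ and $\sigma_C$ be suitable induced norms of $\mathbf R_\phi-\mathbf 1\pi_{\mathbf R}^T$ and $\mathbf C_\gamma-\pi_{\mathbf C}\mathbf 1^T$, and put $q_R=(1+\sigma_R^2)/2$ and $q_C=(1+\sigma_C^2)/2$. Besides Assumptions 2 and 4, they assume:

- **(H1)** $\mathcal G_{\mathbf R}$ and $\mathcal G_{\mathbf C^T}$ have spanning trees with a common root.
- **(H2)** $\sum_k\alpha_k<\infty$, and both noise scales satisfy $\sum_k\theta_k^2<\infty$ and $\sum_k\theta_k^2/\alpha_k<\infty$.
- **(H3)** $\alpha_k/\alpha_{k_0}\ge\beta\lambda^{k-k_0}$ for some $\beta$, $k_0$ and $\lambda$ with $\max\{q_R,q_C\}<\lambda<1$.

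With $\bar{\mathbf x}_k=\mathbf x_k^T\pi_{\mathbf R}$, they conclude that $\mathbb E\|\mathbf x_k-\mathbf 1\bar{\mathbf x}_k^T\|\to0$ and that $\mathbb E[f(\bar{\mathbf x}_k)]-f^*$ has a finite limit.

We keep only two consequences of (H1)–(H3). First, $q_R<1$ means $\sigma_R<1$, so

$$
\mathbf R_\phi^k-\mathbf 1\pi_{\mathbf R}^T=(\mathbf R_\phi-\mathbf 1\pi_{\mathbf R}^T)^k\to0 .
$$

The same reasoning applies to $\mathbf C_\gamma$, which gives Assumption 3. Second, $2\theta_k\le\alpha_k+\theta_k^2/\alpha_k$, so

$$
A:=\sum_{k\ge0}\alpha_k<\infty,\qquad\sum_{k\ge0}(\theta_{\xi,k}+\theta_{\zeta,k})<\infty. \tag{4}
$$

### 4.1 Convergence of Dual Variables

For a sequence $\mathbf u=(\mathbf u_k)$, define its length up to time $n$, measured from the origin, by

$$
\ell_n(\mathbf u)=\|\mathbf u_0\|+\sum_{k<n}\|\mathbf u_{k+1}-\mathbf u_k\| .
$$

Then $\|\mathbf u_n\|\le\ell_n(\mathbf u)$, and a sequence of bounded length converges.

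**Lemma 2.** *If the powers of $P$ converge, then $\kappa(P):=1+\sum_{j\ge0}\|P^{j+1}-P^j\|_2$ is finite. Every solution of $\mathbf u_{k+1}=P\mathbf u_k+\mathbf e_k$ satisfies*

$$
\ell_n(\mathbf u)\le\kappa(P)\Big(\|\mathbf u_0\|+\sum_{k<n}\|\mathbf e_k\|\Big).
$$

**Proof.** The limit $\Pi=\lim P^j$ satisfies $P\Pi=\Pi P=\Pi^2=\Pi$. Hence $(P-\Pi)^j=P^j-\Pi\to0$, and $P-\Pi$ has spectral radius less than one. The convergence is therefore geometric, so $\kappa(P)<\infty$. Unrolling the recursion gives

$$
\mathbf u_{k+1}-\mathbf u_k=\mathbf e_k+(P^{k+1}-P^k)\mathbf u_0+\sum_{l<k}(P^{k-l}-P^{k-l-1})\mathbf e_l .
$$

Take norms, sum over $k<n$, and add $\|\mathbf u_0\|$. Each of $\|\mathbf u_0\|,\|\mathbf e_0\|,\dots,\|\mathbf e_{n-1}\|$ receives a total coefficient of at most $\kappa(P)$. ∎

**Theorem 1.** *Let Assumptions 2–4 and (4) hold. Let the $f_i$ be any functions with $L$-Lipschitz gradients, and start (3) from a deterministic or square-integrable state. Then $(\mathbf x_k)$ has finite length almost surely, and there is a random vector $x_\infty\in\mathbb R^m$ such that $\mathbf x_k\to\mathbf 1x_\infty^T$ almost surely and in mean square. Moreover:*

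*i) $\mathbb E\|\mathbf x_k-\mathbf 1\bar{\mathbf x}_k^T\|^2\to0$, and hence $\mathbb E\|\mathbf x_k-\mathbf 1\bar{\mathbf x}_k^T\|\to0$.*

*ii) $f(\bar{\mathbf x}_k)\to f(x_\infty)$ almost surely and in $L^1$. In particular, $\mathbb E[f(\bar{\mathbf x}_k)]-f^*$ converges to the finite value $\mathbb E[f(x_\infty)]-f^*$.*

**Proof.** Put $\kappa=\kappa(\mathbf R_\phi)\kappa(\mathbf C_\gamma)$ and

$$
Z=\|\mathbf x_0\|+\|\mathbf y_0\|+A\|G(0)\|+\sum_{k\ge0}\big(\|\gamma\mathbf C\boldsymbol\xi_k\|+\|\phi\mathbf R\boldsymbol\zeta_k\|\big).
$$

We have $(\mathbb E\|\boldsymbol\xi_k\|^2)^{1/2}=\sqrt{2Nm}\,\theta_{\xi,k}$, and similarly for $\boldsymbol\zeta_k$. Minkowski's inequality and (4) give $\mathbb EZ^2<\infty$.

*Length.* Apply Lemma 2 to each line of (3):

$$
\begin{aligned}
\ell_n(\mathbf y)&\le\kappa(\mathbf C_\gamma)\Big(\|\mathbf y_0\|+\sum_{k<n}\alpha_k\|G(\mathbf x_k)\|+\sum_{k<n}\|\gamma\mathbf C\boldsymbol\xi_k\|\Big),\\
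\ell_n(\mathbf x)&\le\kappa(\mathbf R_\phi)\Big(\|\mathbf x_0\|+\ell_n(\mathbf y)+\sum_{k<n}\|\phi\mathbf R\boldsymbol\zeta_k\|\Big).
\end{aligned}\tag{5}
$$

Insert the first bound into the second. Since $\kappa(\mathbf C_\gamma)\ge1$ and $\|G(\mathbf x_k)\|\le\|G(0)\|+L\ell_k(\mathbf x)$, we obtain

$$
\ell_n(\mathbf x)\le\kappa Z+\kappa L\sum_{k<n}\alpha_k\,\ell_k(\mathbf x).
$$

Gronwall's inequality (Lemma 4 in Appendix A.1) yields

$$
\sup_n\ell_n(\mathbf x)\le M:=\kappa e^{\kappa LA}Z,\qquad\mathbb EM^2<\infty. \tag{6}
$$

*Consensus.* Work on the almost sure event $Z<\infty$. The sequence $\mathbf x_k$ converges by (6), and then $\mathbf y_k$ converges by the first line of (5). Also $\mathbf R\boldsymbol\zeta_k\to0$. Passing to the limit in the second line of (3) shows that every column $v$ of $\lim\mathbf x_k$ satisfies $v=\mathbf Rv$.

If $v_i$ is a largest entry of $v$, then $v_j=v_i$ whenever $R_{ij}>0$. Following a path backwards from $i$ to a root shows that the root carries the largest entry. By the same argument it carries the smallest, so $v$ is constant. Thus $\mathbf x_k\to\mathbf 1x_\infty^T$ for some $x_\infty$, and $\bar{\mathbf x}_k\to x_\infty$.

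*Expectations.* We have $\|\bar{\mathbf x}_k\|\le\|\mathbf x_k\|\le M$. Since $\nabla f$ is Lipschitz, $|f|$ grows at most quadratically. Therefore $\|\mathbf x_k-\mathbf 1x_\infty^T\|^2$, $\|\mathbf x_k-\mathbf 1\bar{\mathbf x}_k^T\|^2$ and $|f(\bar{\mathbf x}_k)|$ are all bounded by a constant multiple of $1+M^2$. Dominated convergence gives the remaining assertions. ∎

**Remark 1.** The proof uses neither the common root in (H1) nor the lower bound on the step sizes in (H3). The noise enters only through $\mathbb EZ^2<\infty$, so it may be biased, dependent, or non-Laplacian.

### 4.2 Convergence of Primal Variables

Theorem 2 of Huo et al. states that $\mathbf w_k$ converges to a neighborhood of $\mathbf w^*$. Their proof measures its mean-square size by $2/\mu$ times the limiting expected dual gap. We obtain the same bound, together with its pathwise form.

**Theorem 2.** *Under Assumptions 1–4 and (4), the allocations $\mathbf w_k$ of Algorithm 1 converge almost surely and in mean square to a limit $\mathbf w_\infty$, and*

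$$
\|\mathbf w_\infty-\mathbf w^*\|^2\le\frac2\mu\big(f(x_\infty)-f^*\big)\quad\text{almost surely.}
$$

*Consequently, $\lim_k\mathbb E\|\mathbf w_k-\mathbf w^*\|^2$ exists and is at most $\frac2\mu\lim_k\big(\mathbb E[f(\bar{\mathbf x}_k)]-f^*\big)<\infty$.*

**Proof.** The state at time $1$ is square-integrable, so Theorem 1 applies from that time with $L=1/\mu$. Each $\omega_i$ is Lipschitz, so $w_{i,k}=\omega_i(x_{i,k})$ converges in both senses to $w_{i,\infty}:=\omega_i(x_\infty)$. The point $\mathbf w_\infty$ minimizes the $\mu$-strongly convex function $\mathcal L(\cdot,x_\infty)$ over $\mathcal W$. Hence

$$
\frac\mu2\|\mathbf w_\infty-\mathbf w^*\|^2\le\mathcal L(\mathbf w^*,x_\infty)-\mathcal L(\mathbf w_\infty,x_\infty)=F(\mathbf w^*)+f(x_\infty)=f(x_\infty)-f^*.
$$

Take expectations and use Theorem 1 ii). ∎

**Remark 2.** Like the original theorems, these results do not say that the neighborhood is small. Under their hypotheses, exponential dependence on $LA$, as in (6), is unavoidable. Take $N=m=1$ and $f(x)=Lx^2/2$. Let $\alpha_k=3/L$ for $k<n$, followed by positive steps of total size $1/(2L)$. Then $\mathbb Ex_{k+1}=(1-L\alpha_k)\mathbb Ex_k$, so $|\mathbb Ex_\infty|\ge2^{n-1}|x_0|$, while $LA=3n+1/2$. The order estimates for special schedules in Remark 3 and Corollary 2 of Huo et al. are separate claims, which we do not address.

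## 5 Differential Privacy Analysis

Let $\gamma,\phi\in(0,1]$, and write $a=1-\gamma$, $b=1-\phi$, $\bar\alpha=\sup_k\alpha_k$, and

$$
D_\xi=\sum_{k\ge0}\frac{\alpha_k}{\theta_{\xi,k}},\qquad D_\zeta=\sum_{k\ge0}\frac{\alpha_k}{\theta_{\zeta,k}} .
$$

Theorem 3 of Huo et al. asserts a finite privacy budget whenever $A$, $D_\xi$ and $D_\zeta$ are finite and $\pi_{\mathbf C}^T\pi_{\mathbf R}<1/2$. Section 6 refutes this. We repair the statement by requiring the noise to decay more slowly than an agent forgets its own state. Huang et al. (2012) imposed a condition of this kind for private consensus.

Like both of those papers, we compare two runs along the same observations. Fix the initial state and an observation sequence $o$. Substituting $o$ for the messages in (2) makes the state at time $k$ a continuous function of $o_0,\dots,o_{k-1}$. For adjacent problems, these functions agree at every agent except $i_0$. Denote their differences at $i_0$ (unprimed minus primed) by $\Delta s_k,\Delta\tilde w_k,\Delta w_k$, and put $u_k=\alpha_k\Delta w_k$.

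**Lemma 3.** *Let $A<\infty$ and $h_j=b^j-\gamma\sum_{i<j}a^ib^{j-1-i}$, with $0^0=1$. For every $o$ and $k$,*

$$
\Delta s_k=-\sum_{l<k}a^{k-1-l}u_l,\qquad\Delta\tilde w_k=-\sum_{l<k}h_{k-1-l}\,u_l, \tag{7}
$$

$$
\mu\|\Delta w_k\|\le\delta+\|\Delta\tilde w_k\|\le\delta H, \tag{8}
$$

*where $H=e^{A/\mu}$. If $2\bar\alpha<\mu\phi$, one may instead take $H=\mu\phi/(\mu\phi-2\bar\alpha)$.*

**Proof.** All differences vanish at time $0$, and (2) gives

$$
\Delta s_{k+1}=a\Delta s_k-u_k,\qquad\Delta\tilde w_{k+1}=b\Delta\tilde w_k-\gamma\Delta s_k-u_k .
$$

Since $h_0=1$ and $h_{j+1}=bh_j-\gamma a^j$, induction proves (7). Put $t_k=\delta+\|\Delta\tilde w_k\|$. Lemma 1 gives $\mu\|\Delta w_k\|\le t_k$, so

$$
t_k\le\delta+\frac1\mu\sum_{l<k}|h_{k-1-l}|\,\alpha_lt_l .
$$

Each $h_j$ is a difference of two numbers in $[0,1]$. Hence $|h_j|\le1$, and Lemma 4 gives $t_k\le\delta e^{A/\mu}$. Also $\sum_j|h_j|\le2/\phi$, so $t_k\le\delta+\frac{2\bar\alpha}{\mu\phi}\max_{l<k}t_l$. The second choice of $H$ follows by induction. ∎

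**Theorem 3.** *Let Assumptions 1 and 4 hold, and let $A,D_\xi,D_\zeta$ be finite. Suppose that, for some $c>0$ and $r>\max\{a,b\}$, both noise scales satisfy*

$$
\theta_{k+j}\ge c\,r^j\theta_k\qquad(k,j\ge0). \tag{9}
$$

*Then Algorithm 1 is $\epsilon$-DP over infinitely many iterations, with*

$$
\epsilon=\frac{\sqrt m\,\delta H}{c\mu}\left[\frac{D_\xi}{r-a}+\Big(1+\frac{\gamma}{r-a}\Big)\frac{D_\zeta}{r-b}\right]. \tag{10}
$$

**Proof.** The density of $(\mathcal O_0,\dots,\mathcal O_n)$ at $o$ is a product of Laplace densities centered at the states determined by $o$. By the triangle inequality and $\|v\|_1\le\sqrt m\|v\|$, the logarithm of the ratio of the two densities is at most

$$
\sqrt m\sum_{k\ge0}\left(\frac{\|\Delta s_k\|}{\theta_{\xi,k}}+\frac{\|\Delta\tilde w_k\|}{\theta_{\zeta,k}}\right).
$$

Insert (7) and write $k=l+1+j$. By (8) and (9), this is at most

$$
\frac{\sqrt m\,\delta H}{c\mu}\left[D_\xi\sum_{j\ge0}\frac{a^j}{r^{j+1}}+D_\zeta\sum_{j\ge0}\frac{|h_j|}{r^{j+1}}\right].
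$$

The first series equals $1/(r-a)$. The second is at most $1/(r-b)+\gamma/((r-a)(r-b))$. Integrating the density bound proves the inequality of Definition 2 for events that depend on finitely many observations. These events form an algebra, and the inequality is preserved under increasing and decreasing limits. The monotone class theorem extends it to all measurable events. ∎

**Corollary 1.** *Under Assumptions 1–4, let $\alpha_k=\alpha_0q^k$, $\theta_{\xi,k}=\theta_{\xi,0}q_\xi^k$ and $\theta_{\zeta,k}=\theta_{\zeta,0}q_\zeta^k$. Suppose that $q_\xi$ and $q_\zeta$ both lie strictly between $\max\{q,1-\gamma,1-\phi\}$ and $1$. Then the conclusions of Theorems 2 and 3 hold simultaneously, with*

$$
c=1,\quad r=\min\{q_\xi,q_\zeta\},\quad D_\xi=\frac{\alpha_0q_\xi}{\theta_{\xi,0}(q_\xi-q)},\quad D_\zeta=\frac{\alpha_0q_\zeta}{\theta_{\zeta,0}(q_\zeta-q)} .
$$

**Proof.** Condition (9) is immediate, and all the required series are geometric. ∎

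The IEEE 14-bus convergence experiment of Huo et al. uses $\gamma=0.8$, $\phi=0.7$, $q=0.991$ and $q_\xi=q_\zeta=0.995$. These values satisfy the conditions of Corollary 1.

## 6 A Numerical Counterexample

**Proposition 1.** *There is an instance satisfying all hypotheses of Theorem 3 and Corollaries 1 and 2 of Huo et al. on which Algorithm 1 is not $\epsilon$-DP for any finite $\epsilon$.*

**Proof.** Take $N=3$, $m=1$, $\mathcal W_i=\mathbb R$, $d_i=0$ and $F_i(w)=w^2/2$, so that $\mu=1$. The adjacent problem has $F_1'(w)=w^2/2+\delta w$ with $\delta>0$. Start from zero and use

$$
\mathbf R=\mathbf C=\frac15\begin{pmatrix}1&2&2\\2&1&2\\2&2&1\end{pmatrix},\quad\gamma=\phi=\frac16,\quad\alpha_k=0.025\,(0.825)^k,\quad\theta_{\xi,k}=\theta_{\zeta,k}=(0.83)^k .
$$

The symmetric matrix $\mathbf R_\phi=\mathbf C_\gamma$ has eigenvalues $1,4/5,4/5$. With the spectral norm, $q_R=q_C=0.82$. The hypotheses in question hold, with $\lambda=q=0.825$ in (H3), because

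$$
\pi_{\mathbf C}^T\pi_{\mathbf R}=\tfrac13<\tfrac12,\qquad\alpha_0<\mu\gamma\phi=\tfrac1{36},\qquad\max\{0.82,\ 0.83^2\}<0.825<0.83<1 .
$$

Here $A=1/7$, so (8) gives $|\Delta\tilde w_k|\le\delta(e^{1/7}-1)<\delta$. For $k\ge1$ we have $\Delta w_k=\Delta\tilde w_k+\delta$, and therefore $u_k>0$. Also $u_0=0$ and $u_1=\alpha_1\delta$. By (7), with $a=5/6$,

$$
|\Delta s_k|\ge\alpha_1\delta\,a^{k-2}\qquad\text{for all }k\ge2\text{ and all }o. \tag{11}
$$

Let $s_{1,k}(o)$ be the tracking state of agent 1 computed from $o$ with the unprimed cost. Let $\hat s_{1,k}$ be the noisy value of that state recorded in $o$. Define

$$
E=\big\{o:\ a^{-k}\big(\hat s_{1,k}-s_{1,k}(o)\big)\to0\big\}.
$$

Since $0.83<a$, we have $\sum_ka^{-k}\mathbb E|\xi_{1,k}|<\infty$, so $a^{-k}\xi_{1,k}\to0$ almost surely. In the unprimed run, $\hat s_{1,k}-s_{1,k}(o)$ equals $\xi_{1,k}$, and thus $\mathbb P(\mathcal O\in E)=1$. In the primed run it equals $\xi_{1,k}-\Delta s_k$, and (11) gives $\mathbb P'(\mathcal O\in E)=0$. ∎

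**Remark 3.** When the original privacy proof exchanges the sums in its bound on $\sum_k\|\Delta s_k\|/\theta_{\xi,k}$, it replaces $1/\theta_{\xi,k}$ by $1/\theta_{\xi,l+1}$ for $k\ge l+1$. For decreasing noise, this inequality goes in the wrong direction. The convergence theorems are unaffected.

## 7 Conclusion and Future Work

The convergence of DP-DGT follows from one fact about its two mixing steps: each turns a summable input into a trajectory of finite length. This proves the convergence theorems of Huo et al. under weaker hypotheses and adds almost sure and mean-square convergence of the iterates. Their privacy theorem needs a further hypothesis, and (9) suffices for a finite budget.

Two questions remain. One is to find equally short arguments that give sharp accuracy bounds for small step sizes. The other is to characterize exactly which noise schedules give a finite privacy budget.

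## A Appendix

### A.1 Preliminary Lemma

**Lemma 4** (discrete Gronwall inequality). *If $z,\beta_k,t_k\ge0$ and $t_n\le z+\sum_{k<n}\beta_kt_k$ for all $n\ge0$, then $t_n\le z\exp\big(\sum_{k<n}\beta_k\big)$.*

**Proof.** The numbers $T_n=z+\sum_{k<n}\beta_kt_k$ satisfy $T_0=z$ and $T_{n+1}\le(1+\beta_n)T_n\le e^{\beta_n}T_n$. ∎

### A.2 Proof of Lemma 1

Let $w=\omega_i(x)$ and $w'=\omega_i'(x')$. Their optimality conditions give

$$
(\nabla F_i(w)+x)^T(w'-w)\ge0,\qquad(\nabla F_i'(w')+x')^T(w-w')\ge0 .
$$

Strong convexity and the sum of these inequalities yield

$$
\begin{aligned}
\mu\|w-w'\|^2&\le(\nabla F_i(w)-\nabla F_i(w'))^T(w-w')\\
&\le(\nabla F_i'(w')-\nabla F_i(w')+x'-x)^T(w-w')\\
&\le(\delta+\|x-x'\|)\,\|w-w'\| .
\end{aligned}
$$

This proves the first claim. Taking $F_i'=F_i$ and $\delta=0$ shows that $\omega_i$ is $1/\mu$-Lipschitz.

By the definition of $f_i$, the vector $d_i-\omega_i(x)$ is a subgradient of $f_i$ at $x$. Using this at both $x$ and $x'$ gives

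$$
0\le f_i(x')-f_i(x)-(d_i-\omega_i(x))^T(x'-x)\le(\omega_i(x)-\omega_i(x'))^T(x'-x)\le\frac{\|x'-x\|^2}{\mu}.
$$

Hence $\nabla f_i=d_i-\omega_i$. ∎
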